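# Dense Models for Fair Mollifiers: When Prediction Fairness Implies Data Fairness

Claude

*Autonomous unpublished manuscript*

A PREPRINT

## Abstract

Soen, Husain and Nock (2020) proposed to debias data with mollifiers, sets of distributions with bounded pairwise ratios, and argued that fair data should yield fair predictions. The converse decides whether this approach gives anything away. If no simple predictor is unfair on the data, is the data indistinguishable from data on which *no* predictor is unfair? For two groups, this is the dense model theorem. Mironov *et al.* (2009) asked for its extension to many distributions, and Ghazi *et al.* (2023) showed that such an extension can fail.

This paper determines when it holds. If all pairs of groups are compared, it holds with no loss in the fairness level, at a polynomial cost independent of the number of groups. Hence every computationally private local randomiser is indistinguishable from a statistically private one with the same $\varepsilon$. If only the edges of a graph are compared, the cost is bounded over a class of graphs *if and only if* the class has Property A, a notion from coarse geometry. For databases of $n$ records the cost is $2^{\tilde O(n)}$, however long the records are, and exponential cost is necessary. All results are unconditional.

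## 1 Introduction

Data can be called fair for two reasons. It may satisfy a ratio constraint between groups, which then binds every predictor. Or it may pass an audit, in which no classifier from a limited class treats the groups differently [Feldman et al., 2015]. Soen et al. [2020] follow the first route, using the mollifiers that Husain et al. [2020] introduced for privacy. They measure closeness to the data through weak learners, and they set the goal of linking data fairness to prediction fairness.

A ratio constraint looks far more demanding than an audit. Groups with disjoint supports violate every ratio constraint, and yet no simple classifier may be able to separate them. A preprocessing that only has to pass audits could therefore be more useful than every mollifier. To rule this out, one needs the implication

$$\text{Fair for simple predictors}\ \Rightarrow\ \text{Indistinguishable from a mollifier}.$$

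In privacy, this is the problem of extending the dense model theorem from one pair of distributions to many [Mironov et al., 2009; Vadhan, 2017, Open Problem 10.8]. Each group must receive a single replacement distribution that works in all its comparisons. The groups may be individuals or intersections of attributes, so there can be far more of them than an auditor can inspect.

**Our contribution** is to identify the systems of comparisons for which the implication holds.

* For all pairs, it holds at the same fairness level and at polynomial cost, for any number of groups (Theorem 3).
* For an arbitrary graph of comparisons, its cost is bounded above and below in terms of one parameter, the *private radius* of the graph (Theorems 5 and 6).
* At any single fairness level, a class of graphs has bounded cost exactly when it has Property A (Theorem 6).

The upper bound comes from a multiplicative update over the groups. It converges in few rounds, so each classifier it builds depends on few weak learners. The lower bound spends the whole fairness budget on a maximum cut of the graph, so that a mollifier has none left for anything else.

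**Related work** The dense model theorem originates with Green and Tao [2008]. Its proof by duality is due to Reingold et al. [2008] and Gowers [2010], and both our upper bounds start in the same way. Mironov et al. [2009] prove a two-sided version for one pair. Applying it against a common reference handles all pairs but doubles $\varepsilon$, as in the relative mollifiers of Soen et al. [2020]. Groce et al. [2011] and Bun et al. [2016] convert computational into statistical privacy for low-dimensional outputs or black-box constructions. We restrict neither. Ghazi et al. [2023] refute the extension on the hypercube under cryptographic assumptions. We borrow their idea of outputting a set of small diameter, and Lemma 7 is their example. We know of no earlier dense model theorem that keeps $\varepsilon$ at a cost independent of the number of distributions.

Property A is due to Yu [2000], and we use the formulation of Higson and Roe [2000]. Our update belongs to the family of local algorithms for flows and allocations [Awerbuch and Leighton, 1993; Kuhn et al., 2006], and is closest to that of Agrawal et al. [2018]. Turning few rounds into few queries follows Kearns et al. [2002] and Parnas and Ron [2007].

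## 2 Mollifiers on Graphs

**Fairness** Let $G=(\mathcal A,E)$ be a finite undirected graph. Its vertices are groups, and its edges are the comparisons that matter. A *family* $P=(P_a)_{a\in\mathcal A}$ gives each group a distribution on a finite domain $\mathcal X$. We write $P_a[h]$ for the expectation of $h$, $\Lambda=e^\varepsilon$, and $t^\pm=\max(\pm t,0)$.

**Definition 1.** Let $\mathcal H$ be a set of functions $\mathcal X\to[0,1]$. The family $P$ is **$(\varepsilon,\delta)$-fair against $\mathcal H$** iff, for every edge $(a,b)$ in either direction,

$$P_a[h]\le e^\varepsilon P_b[h]+\delta,\qquad\forall h\in\mathcal H.\tag{1}$$

It is an **$(\varepsilon,\delta)$-mollifier** iff (1) holds for all $h:\mathcal X\to[0,1]$.

On a complete graph with $\delta=0$, this is the mollifier of Husain et al. [2020]. It is a hereditary form of the data fairness of Soen et al. [2020]: if groups have equal mass, every reweighting by a function of $x$ has representation rate at least $e^{-\varepsilon}$. Other graphs give other notions.

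* If groups are pairs (label, attribute), joined when their labels agree, (1) is a ratio form of equalised odds.
* If groups are individuals, joined when similar, it is a form of individual fairness [Dwork et al., 2012].
* If groups are databases, joined when they differ in one record, it is differential privacy.

**Models** Let $\mathcal C$ be a nonempty set of weak classifiers $\mathcal X\to\{0,1\}$, closed under $c\mapsto1-c$. Let $\mathcal C_q$ consist of the functions computed by circuits with at most $q$ gates, each gate being a member of $\mathcal C$ or a binary Boolean operation. By linearity, (1) extends from $\mathcal C_q$ to every $h$ whose superlevel sets lie in $\mathcal C_q$.

**Definition 2.** A family $Q$ is an **$\alpha$-model** of $P$ iff $|P_a[c]-Q_a[c]|\le\alpha$ for all $a\in\mathcal A$ and $c\in\mathcal C$. The **cost** $N_G(\varepsilon,\alpha)$ is the least integer $N\ge1$ such that, for all $\mathcal X$ and $\mathcal C$, every family that is $(\varepsilon,1/N)$-fair against $\mathcal C_N$ has an $\alpha$-model that is an $(\varepsilon,\alpha)$-mollifier.

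**Lemma 1.**

1. If an $(\varepsilon,\delta)$-mollifier is an $\alpha$-model of $P$, then $P$ is $(\varepsilon,\delta+(1+\Lambda)\alpha)$-fair against $\mathcal C$.
2. An $(\varepsilon+\eta,\delta)$-mollifier is an $(\varepsilon,\delta+\eta)$-mollifier.
3. If (1) holds and $\mathrm{dist}(a,o)\le R$, then $P_a[h]\le e^{\varepsilon R}(P_o[h]+R\delta)$ for all $h\in\mathcal H$.

The first item is the passage from data fairness to prediction fairness. Its converse is governed by the following quantity.

**Definition 3.** The **private radius** $r_G(\eta,\delta)$ is the least $R$ for which there is an $(\eta,\delta)$-mollifier $\xi$ with domain $\mathcal A$, such that each $\xi_a$ is supported within distance $R$ of $a$. A class $\mathcal G$ has **Property A** iff $\sup_{G\in\mathcal G}r_G(0,\delta)<\infty$ for every $\delta>0$.

Thus $r_G$ measures how accurately a vertex can privately report its own location. It is at most the diameter, but can be much smaller, even with unbounded degrees.

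**Lemma 2.** If $G$ excludes a fixed minor, then $r_G(\eta,\delta)=O(\eta^{-1}\log(2/\delta))$ for $\eta,\delta\in(0,1]$.

So classes of bounded diameter, trees and planar graphs have Property A. Growing bounded-degree expanders lack it. So do hypercubes [Nowak, 2007] and cubic graphs of growing girth [Willett, 2011].

## 3 Dense Models in a Mollifier

Throughout, $\varepsilon\ge0$, $\eta\in(0,1]$ and $\alpha,\delta\in(0,1/2]$. None of our upper bounds depends on $|\mathcal X|$, $|\mathcal C|$, $|\mathcal A|$ or the degrees of $G$.

**Exact guarantees for all pairs** Our first result loses nothing in fairness.

**Theorem 3 (All Pairs).** Let $G$ be complete. There is $q=(\Lambda/\alpha)^{O(1)}$ such that every family that is $(\varepsilon,\alpha^2/8)$-fair against $\mathcal C_q$ has an $\alpha$-model that is an $(\varepsilon,0)$-mollifier. For fixed $\varepsilon>0$, the order $\alpha^2$ is optimal.

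Data that passes the 80% rule against small ensembles therefore has a model that satisfies the 80% rule against all predictors. A common reference would give only 64%. Applied to each connected component, the theorem also covers equalised odds.

**Guarantees for any graph** On a general graph, we first assume that all groups appear dense in one distribution. Put

$$\sigma=\frac{\alpha\delta}{130\Lambda}.\tag{2}$$

**Theorem 4 (Common Reference).** Let $B\ge1$ and $L=\log(B/\sigma)$. There is $q$ with

$$\log q=O\!\left(\frac{L}{\eta^2}\,\log\frac1\sigma\,\log\frac{L}{\sigma\eta}\right)\tag{3}$$

such that the following holds on every graph. Suppose that $P$ is $(\varepsilon,\sigma)$-fair against $\mathcal C_q$, and that some distribution $P_*$ satisfies

$$P_a[h]\le B\,P_*[h]+\sigma,\qquad\forall a\in\mathcal A,\ \forall h\in\mathcal C_q.\tag{4}$$

Then $P$ has an $\alpha$-model that is an $(\varepsilon+\eta,\delta)$-mollifier.

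If no model exists, duality produces a flow on $G$ for each $x$. On some edge, this flow, read as a function of $x$, is an unfair classifier. However, it may depend on weak classifiers from the entire graph. Algorithm 1 replaces it by a flow that is computed locally. Each group has a weight $e^{y_a}$, which it raises when its load $U_a$ comes close to, or exceeds, the amount $V_a$ that it can absorb or pass on. These quantities and the parameters are specified in Appendix A.4.

> **Algorithm 1** LocalAudit$(x)$
>
> 1. $y_a\leftarrow0$ for all $a\in\mathcal A$
> 2. **for** $t=1,\dots,T$, and all $a$ in parallel, **do**
> 3. &emsp;estimate $V_a-\theta^3U_a$ from $k$ sampled weak classifiers and $2k$ sampled neighbours
> 4. &emsp;**if** the estimate is negative **then** $y_a\leftarrow y_a+\gamma$
> 5. **end for**
> 6. **return** $\psi(y_a-y_b)/2$ for each edge $(a,b)$

The share of groups that remain overloaded falls exponentially with $T$. This is why $B$ enters the number of rounds only through its logarithm. Covering $G$ by balls then removes assumption (4).

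**Theorem 5 (Any Graph).** Let $R\ge r_G(\eta,\delta)$, and take $q$ from Theorem 4 with $B=e^{\varepsilon R}$. Every family that is $(\varepsilon,\sigma e^{-\varepsilon R}/(R+1))$-fair against $\mathcal C_q$ has an $\alpha$-model that is an $(\varepsilon+2\eta,2\delta)$-mollifier.

**The characterisation** The private radius also bounds the cost from below.

**Theorem 6 (Characterisation).** There is $K=K(\varepsilon,\alpha)$ such that every graph $G$ satisfies

$$\sqrt{r_G(0,48\Lambda\alpha)}\ \le\ N_G(\varepsilon,\alpha)\ \le\ (R+2)^{K(R+1)},\qquad R=r_G(0,\alpha/4).\tag{5}$$

Consequently, for any one $\varepsilon\ge0$ and any class $\mathcal G$,

$$\sup_{G\in\mathcal G}N_G(\varepsilon,\alpha)<\infty\ \text{ for every }\alpha\quad\Longleftrightarrow\quad\mathcal G\text{ has Property A}.$$

The lower bound persists if $\mathcal C_N$ is enlarged to all decision trees of depth $N$ over $\mathcal C$.

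In particular, whether the implication holds on a class does not depend on the fairness level. On hypercubes, the exponent of the upper bound is optimal up to a logarithmic factor.

**Lemma 7** (after Ghazi et al. [2023]). Fix $\varepsilon\in(0,1/2]$. For large $n$, the hypercube $G=\{0,1\}^n$ has $N_G(\varepsilon,1/20)\ge e^{\Omega(\varepsilon^2n)}$.

*Table 1: Summary of the guarantees, for fixed $\varepsilon$ and $\eta$.*

| Comparisons | Mollifier obtained | Size of the audit |
|---|---|---|
| All pairs | $(\varepsilon,0)$ | $\mathrm{poly}(1/\alpha)$ |
| Bounded diameter, or an excluded minor | $(\varepsilon+2\eta,2\delta)$ | $\exp O(\log^3(1/\alpha\delta))$ |
| $n$ records, with $\alpha,\delta\ge n^{-O(1)}$ | $(\varepsilon+\eta,\delta)$ | $\exp O(n\log^2n)$ |
| A class without Property A | $(\varepsilon,\alpha)$ | cost unbounded for small $\alpha$ |

## 4 Discussion

We now state what these results give for preprocessing and for privacy, and what they leave open.

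**Prediction fairness implies data fairness** Let $P$ be the output of any preprocessing, and let $\mathcal C$ contain the predictors to be used downstream. For equalised odds, an $\alpha$-model preserves both error rates of each such predictor, in each group, up to $\alpha$. Theorem 3 says that whatever $P$ achieves while passing the audit, some mollifier achieves too. For individual fairness, Theorem 6 shows that this depends on the geometry of the similarity relation.

**Computational privacy implies statistical privacy** Let $\lambda$ be a security parameter, and consider mechanisms with finitely many inputs and with outputs of polynomial length. Following Mironov et al. [2009], a mechanism is *$\varepsilon$-IND-CDP* if, for each polynomial $s$, (1) holds against circuits of size $s(\lambda)$ with negligible $\delta$. It is *$\varepsilon$-SIM-CDP* if its output on every input is computationally indistinguishable from that of one $(\varepsilon,0)$-private mechanism, which may be inefficient. A *local randomiser* is a mechanism for which all pairs of inputs are adjacent.

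**Corollary 8.** For $\varepsilon=O(\log\lambda)$, a local randomiser is $\varepsilon$-IND-CDP iff it is $\varepsilon$-SIM-CDP.

**Corollary 9.** Fix $\varepsilon,\eta$, and let $\alpha,\delta\ge n^{-O(1)}$. There is $N=\exp O(n\log^2n)$ with the following property. Consider databases of $n$ records from any finite universe, and a task whose success on each database is checked by a circuit of size $s$. Suppose that a mechanism is $(\varepsilon,1/N)$-private against circuits of size $Ns$. Then some $(\varepsilon+\eta,\delta)$-differentially private mechanism has the same success probability, up to $\alpha$, on every database.

**Comparison with Ghazi et al. [2023]** Their separation shows that cryptography can help a trusted curator. Corollary 8 shows that it cannot make a new efficiently checkable task solvable by a local randomiser. Corollary 9 limits all separations in the central model. A mechanism that outperforms statistical privacy can be attacked with overhead $2^{\tilde O(n)}$, and longer keys or longer records do not prevent this.

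**Limitations** Our models come from duality, and we do not claim that they can be sampled efficiently. For general graphs, they have a small additive slack $\delta$. We do not know whether the quasi-polynomial bound for bounded diameter can be made polynomial.

## 5 Conclusion and Broader Impact

Fairness against simple predictors can be replaced by fairness against all predictors, at a cost independent of the number of groups, exactly when the comparisons have Property A. For all-pairs group fairness and for local privacy, the replacement has polynomial cost and keeps the fairness level. In those settings, restricting attention to mollifiers loses nothing that weak learners can measure.

The guarantee applies to the model. Data that merely passes an audit can still be exploited by a predictor stronger than the auditor, so the existence of a fair model does not make the original data safe to release.

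# Appendix

## A Proof of main results

### A.1 Proof of Lemma 1

*Proof.* For the first item, $P_a[c]\le Q_a[c]+\alpha\le\Lambda(P_b[c]+\alpha)+\delta+\alpha$. For the second, $\Lambda Q_b[h]\ge e^{-\eta}(Q_a[h]-\delta)^+\ge Q_a[h]-\delta-\eta$. For the third, iterate (1) along a shortest path. ∎

### A.2 Proof of Lemma 2

*Proof.* We use the padded decomposition theorem [Klein et al., 1993; Fakcharoenphol and Talwar, 2003]. It gives a constant $\beta$, depending only on the excluded minor, with the following property. For each integer $t\ge1$, there is a random partition of $\mathcal A$ into parts of diameter at most $\beta t$ in the metric of $G$, such that each ball of radius $t$ lies in one part with probability at least $1/2$.

Choose a representative in each part, and let $o_a$ represent the part of $a$. Let $j_a$ be the largest $j\le t$ such that the ball of radius $j$ around $a$ lies in that part. For adjacent $a,b$ we have $|j_a-j_b|\le1$, and $j_a=0$ whenever $o_a\ne o_b$.

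Put $m_a[h]=\mathbb E[e^{\eta j_a/2}h(o_a)]$ and $Z_a=m_a[1]$. Then

$$m_a[h]\le e^{\eta/2}m_b[h]+1,\qquad Z_b\le e^{\eta/2}Z_a,\qquad Z_a\ge e^{\eta t/2}/2.$$

So $\xi_a=m_a/Z_a$ is an $(\eta,2e^{-\eta t/2})$-mollifier of radius at most $\beta t$. Take $t=\lceil(2/\eta)\log(2/\delta)\rceil$. ∎

### A.3 Proof of Theorem 3

We first record the separation step, which is used again in A.4. Suppose that a nonempty compact convex set $\mathcal K$ of families contains no $\alpha$-model of $P$. As $\mathcal C$ is closed under complement, $\min_{Q\in\mathcal K}\max_{a,c}(P_a[c]-Q_a[c])>\alpha$. The minimax theorem then gives a distribution $\mu$ on $\mathcal A$ and functions $C_a\in\operatorname{conv}\mathcal C$ with

$$\sum_a\mu_aP_a[C_a]>\alpha+\max_{Q\in\mathcal K}\sum_a\mu_aQ_a[C_a].\tag{A.1}$$

*Proof.* Suppose that there is no model, and apply (A.1) to the set of $(\varepsilon,0)$-mollifiers. A mollifier on a subset of the groups extends to all groups by copying one of its members. We may therefore assume that $\mu$ has full support. Expectations over $a$ and $b$ below are independent and under $\mu$.

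**Bounded multipliers.** Dualise the constraints $Q_a[1]=1$ in the linear program in (A.1). This gives reals $z_a$ such that $\mathbb E_az_a\in[0,1]$ is its value, and $\mathbb E_aQ_a[C_a-z_a]\le0$ for all nonnegative measures satisfying $Q_a\le\Lambda Q_b$ for all $a,b$. Put $s_a=C_a-z_a$. Take $Q_a$ concentrated at $x$, with mass $\Lambda$ if $s_a(x)>0$ and mass $1$ otherwise. This yields

$$\mathbb E_a[\Lambda s_a^+(x)-s_a^-(x)]\le0,\qquad\forall x.\tag{A.2}$$

Among all $z$ with the same mean that satisfy (A.2), choose one minimising $\mathbb E_az_a^2$. We claim that $z_a\in[0,1]$ for all $a$.

* If $z_a>1$, then some $z_b<1$. Lower $z_a$ by $t/\mu_a$ and raise $z_b$ by $t/\mu_b$, for small $t>0$. In (A.2), the term of $a$ rises by exactly $t$, and that of $b$ falls by at least $t$.
* If $z_a<0$, then some $z_b>0$. Make the opposite change. The term of $a$ falls by exactly $\Lambda t$, and that of $b$ rises by at most $\Lambda t$.

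Both changes keep the mean and (A.2), and they decrease $\mathbb E_az_a^2$. This proves the claim.

Hence $|s_a|\le1$. With $u=\mathbb E_as_a^+$ and $v=\mathbb E_as_a^-$, we have

$$\Lambda u\le v\ \text{ pointwise},\qquad\mathbb E_aP_a[s_a]>\alpha.\tag{A.3}$$

**The classifiers.** Define the $[0,1]$-valued functions

$$h_{ab}=\frac{\alpha\,s_a^+s_b^-}{\max(v,\alpha)},\qquad h'_a=s_a^+\,(1-v/\alpha)^+.$$

Each is a function of $C_a(x)$, $C_b(x)$ and $v(x)$, and is $(1/\alpha)$-Lipschitz in each of these.

Estimate $C_a$ and $C_b$ by averaging $k$ classifiers drawn from each mixture. Estimate $v$ by drawing $k$ groups from $\mu$ and $k$ classifiers for each, rounding their multipliers to multiples of $1/k$. For every fixed $x$, each estimate has expected error $O(k^{-1/2})$.

The three estimates have $O(\log k)$ bits and are computed by $k^{O(1)}$ gates. So every Boolean function of them lies in $\mathcal C_q$, for some $q=k^{O(1)}$. Apply (1) to the estimated functions and average over the draws. It follows that $h_{ab}$ and $h'_a$ satisfy (1) with additive term $\alpha^2/8+O(\Lambda/(\alpha\sqrt k))$. This is at most $\alpha^2/4$ for a suitable $k=O(\Lambda^2/\alpha^6)$.

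**The contradiction.** By the definitions and (A.3), pointwise,

$$s_a^+=\frac{\mathbb E_bh_{ab}}{\alpha}+h'_a,\qquad\frac\Lambda\alpha\,\mathbb E_ah_{ab}\le s_b^-,\qquad\Lambda\,\mathbb E_ah'_a\le v(1-v/\alpha)^+\le\frac\alpha4.$$

Use (1), which is trivial when $a=b$, to pass from $P_a$ to $P_b$ in both terms:

$$\mathbb E_aP_a[s_a^+]\le\mathbb E_bP_b[s_b^-]+\frac\alpha4+\frac{\alpha^2}4\Big(\frac1\alpha+1\Big).$$

Thus $\mathbb E_aP_a[s_a]\le3\alpha/4$, which contradicts (A.3).

**Optimality.** Take $n$ groups, let $\mathcal X$ be the set of ordered pairs of distinct groups, and let $\mathcal C$ contain all classifiers. Let $Z\cdot P_a(i,j)$ equal $\Lambda$ if $a=i$, $1/\Lambda$ if $a=j$, and $1$ otherwise. The normaliser $Z=\Theta(n^2)$ does not depend on $a$. The ratio $P_a/P_b$ exceeds $\Lambda$ only at $(a,b)$, so $P$ is an $(\varepsilon,O(n^{-2}))$-mollifier.

If $Q$ is an $(\varepsilon,0)$-mollifier, then at $x=(i,j)$,

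$$(\Lambda-1)/Z=P_i(x)-\Lambda P_j(x)\le|P_i(x)-Q_i(x)|+\Lambda|P_j(x)-Q_j(x)|.$$

Summing over $x$ gives $\sum_a\|P_a-Q_a\|_1=\Omega(1)$. So $Q$ can be an $\alpha$-model only if $\alpha=\Omega(1/n)$. ∎

### A.4 Proof of Theorem 4

For a vector $g$ indexed by directed edges, write $\mathrm{out}_a(g)=\sum_bg_{ab}$ and $\mathrm{in}_a(g)=\sum_bg_{ba}$. Set

$$\theta=e^{\eta/24},\qquad\kappa=\theta^6=e^{\eta/4},\qquad\gamma=\frac{\eta^2}{96\log(3/\sigma)},\qquad T=\Big\lceil\frac{\log(B/\sigma^2)}\gamma\Big\rceil.$$

Note that $\kappa^2\le2$ and $e^{\varepsilon+\eta}=\kappa^4\Lambda$. Suppose, for a contradiction, that there is no model.

#### A.4.1 The dual flows

Apply (A.1) to the set of $(\varepsilon+\eta,\delta)$-mollifiers. With slack variables $\rho\ge0$, this set is described by $Q\ge0$ and

$$Q_a[1]=1,\qquad Q_a(x)-\kappa^4\Lambda Q_b(x)\le\rho_{ab}(x),\qquad\sum_x\rho_{ab}(x)\le\delta.$$

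Let $z_a$, $g_{ab}(x)$ and $w_{ab}$ be optimal dual variables for these three kinds of constraints. Put $s_a(x)=\mu_aC_a(x)-z_a$ and $W=\sum w_{ab}$. Dual feasibility says that, for every $x$,

$$0\le g_{ab}\le w_{ab},\qquad s_a+\kappa^4\Lambda\,\mathrm{in}_a(g)\le\mathrm{out}_a(g).\tag{A.4}$$

The optimal value is $\sum_az_a+\delta W$, and it is at most $1$. So (A.1) becomes

$$\sum_aP_a[s_a]>\alpha+\delta W.\tag{A.5}$$

Summing (A.4) over $a$ gives $\sum_az_a\ge0$. Hence $W\le1/\delta$. Also, (A.4) gives $-z_a\le\mathrm{out}_a(w)$, so that $\sum_a|z_a|\le1+2W$. Define

$$d_a=\mu_a+|z_a|+\mathrm{out}_a(w)+\Lambda\,\mathrm{in}_a(w),\qquad D=\sum_ad_a\le2+(3+\Lambda)W\le\frac{5\Lambda}\delta.$$

Groups with $d_a=0$ play no role, and we discard them. For a set $S$ of groups, write $d(S)=\sum_{a\in S}d_a$.

#### A.4.2 The local flows

Let $\psi$ be the continuous function that equals $0$ on $(-\infty,\varepsilon+\eta/4]$, equals $2$ on $[\varepsilon+\eta/2,\infty)$, and has $\log(\psi+\sigma)$ affine in between. By the choice of $\gamma$, moving the argument by at most $\gamma$ changes $\psi+\sigma$ by a factor of at most $\theta$. Given $x$ and levels $y$, put

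$$\varphi_{ab}=w_{ab}\,\psi(y_a-y_b),$$

$$U_a=s_a^++\Lambda\,\mathrm{in}_a(\varphi)+\sigma d_a,\qquad V_a=s_a^-+\mathrm{out}_a(\varphi)+3\sigma d_a.$$

Both $U_a$ and $V_a$ lie in $[\sigma d_a,3d_a]$. Each is a nonnegative term independent of $y$, plus a nonnegative combination of values of $\psi+\sigma$. Say that $a$ *rises* in a round if $y_a$ increases, and *stays* otherwise. In one round of Algorithm 1:

* $V_a/U_a$ changes by a factor of at most $\theta^2$;
* if $a$ rises, no difference $y_a-y_b$ decreases, so $V_a/U_a$ does not decrease;
* if $a$ stays, $V_a/U_a$ does not increase.

**The estimates.** The quantity $(V_a-\theta^3U_a)/d_a$ is $2$-Lipschitz in each of three averages of values in $[0,2]$:

* $C_a(x)$, an average of weak classifiers;
* the average of $\psi(y_a-y_b)$, with $b$ drawn proportionally to $w_{ab}$;
* the average of $\psi(y_b-y_a)$, with $b$ drawn proportionally to $w_{ba}$.

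An average with zero total weight is omitted. We estimate each from $k$ samples. All samples are drawn in advance, do not depend on $x$, and are independent across groups and rounds. Arithmetic is in fixed point, with $O(\log(k/\sigma\eta))$ bits.

Say that $a$ *errs* at $x$ if, in some round, its estimate of this quantity is off by more than $\sigma\eta/24$. Given $x$ and the earlier rounds, the current levels are fixed. Hoeffding's inequality and a union bound over rounds therefore give

$$\Pr[a\text{ errs at }x]\le\sigma^2/B,\qquad\forall a,x,\tag{A.6}$$

for a suitable $k=O((\sigma\eta)^{-2}\log(TB/\sigma))$. We have $U_a\ge\sigma d_a$ and $\theta-1\ge\eta/24$. So a group that does not err rises whenever $V_a<\theta^2U_a$, and stays whenever $V_a\ge\theta^4U_a$.

**The size.** Fix the samples. A level after round $t$ is $\gamma$ times an integer in $[0,t]$. It is computed from $2k+1$ levels after round $t-1$ and $k$ weak classifiers, using $\mathrm{poly}(k,T)$ gates. So every Boolean function of two final levels lies in $\mathcal C_q$, with $q=(2k+1)^T\mathrm{poly}(k,T)$. This $q$ satisfies (3).

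#### A.4.3 Few groups remain overloaded

Fix $x$ and the samples. From now on, $y,\varphi,U,V$ denote final values. Let $\mathrm{Err}$ be the set of groups that err, and let $\mathrm{Top}=\{a:y_a=T\gamma\}$. For $a\notin\mathrm{Err}$,

$$a\notin\mathrm{Top}\ \Rightarrow\ U_a\le V_a,\qquad\qquad y_a>0\ \Rightarrow\ V_a\le\kappa U_a.\tag{A.7}$$

For the first implication, consider the last round in which $a$ stays. The ratio $V_a/U_a$ is at least $\theta^2$ before that round and at least $1$ after it, and it never decreases later. For the second, consider the last round in which $a$ rises. The ratio is below $\theta^4$ before that round and below $\theta^6$ after it, and it never increases later.

Let $p_a=e^{y_a}$. On every directed edge,

$$\varphi_{ab}\,(p_a-\kappa\Lambda p_b)\ \ge\ \kappa^2g_{ab}\,(p_a-\kappa^2\Lambda p_b).\tag{A.8}$$

Indeed, the left side is nonnegative, because $\varphi_{ab}=0$ unless $p_a>\kappa\Lambda p_b$. The right side is positive only if $p_a>\kappa^2\Lambda p_b$, and then $\varphi_{ab}=2w_{ab}\ge\kappa^2g_{ab}$.

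By (A.4), $\mathrm{out}_a(g)\ge s_a^+$, and so

$$\kappa^2\mathrm{out}_a(g)-\kappa^4\Lambda\,\mathrm{in}_a(g)\ \ge\ (\kappa^2-1)s_a^++s_a\ \ge\ \kappa s_a^+-s_a^-.$$

Summing (A.8) over the edges therefore gives

$$\sum_ap_a\big(\mathrm{out}_a(\varphi)-\kappa\Lambda\,\mathrm{in}_a(\varphi)\big)\ge\sum_ap_a(\kappa s_a^+-s_a^-).$$

As $3-\kappa\ge1$, it follows that

$$\sigma\sum_ap_ad_a\le\sum_ap_a(V_a-\kappa U_a).$$

On the right, a group with $y_a=0$ contributes at most $3d_a$. A group that errs contributes at most $3e^{T\gamma}d_a$. By (A.7), every other group contributes at most $0$. Keeping only $\mathrm{Top}$ on the left, we obtain

$$\sigma e^{T\gamma}d(\mathrm{Top})\le3D+3e^{T\gamma}d(\mathrm{Err}).$$

Average over the samples. By (A.6) and the choice of $T$,

$$\mathbb E\,d(\mathrm{Top})\le6\sigma D/B,\qquad\forall x.\tag{A.9}$$

#### A.4.4 Together

*Proof.* By (A.7) and $U_a\le3d_a$, for all $a$ and $x$,

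$$s_a-\mathrm{out}_a(\varphi)+\Lambda\,\mathrm{in}_a(\varphi)=U_a-V_a+2\sigma d_a\le2\sigma d_a+3d_a\mathbf 1[a\in\mathrm{Top}\cup\mathrm{Err}].$$

Integrate against $P_a$ and sum over $a$:

$$\sum_aP_a[s_a]\le\sum_{(a,b)}\big(P_a[\varphi_{ab}]-\Lambda P_b[\varphi_{ab}]\big)+2\sigma D+3\sum_ad_aP_a[a\in\mathrm{Top}]+3\sum_ad_aP_a[a\in\mathrm{Err}].$$

We bound the three sums on the right, on average over the samples.

* The superlevel sets of $\psi(y_a-y_b)/2$ lie in $\mathcal C_q$. By fairness, the first sum is at most $2\sigma W\le\delta W$.
* The event $a\in\mathrm{Top}$ lies in $\mathcal C_q$. By (4) and (A.9), its term is at most $3(6\sigma D+\sigma D)=21\sigma D$.
* By (A.6), the last term is at most $3\sigma D$.

Hence $\sum_aP_a[s_a]\le\delta W+26\sigma D\le\delta W+\alpha$, by (2). This contradicts (A.5). ∎

### A.5 Proof of Theorem 5

*Proof.* For $o\in\mathcal A$, consider the subgraph induced by the ball of radius $R$ around $o$. By Lemma 1, (4) holds on it with $P_*=P_o$ and $B=e^{\varepsilon R}$. Theorem 4 gives an $\alpha$-model $Q^o$ on this ball that is an $(\varepsilon+\eta,\delta)$-mollifier.

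Take $\xi$ from Definition 3, and set $Q_a=\sum_o\xi_a(o)Q^o_a$. This is an $\alpha$-model of $P$. For an edge $(a,b)$, the measure $m=\min(\xi_a,e^\eta\xi_b)$ has mass at least $1-\delta$. It charges only centres whose balls contain both $a$ and $b$. Thus, for every $h:\mathcal X\to[0,1]$,

$$Q_a[h]\le\delta+\sum_om(o)\big(e^{\varepsilon+\eta}Q^o_b[h]+\delta\big)\le e^{\varepsilon+2\eta}Q_b[h]+2\delta.\qquad∎$$

### A.6 Proof of Theorem 6

#### A.6.1 Upper Bound

Apply Theorem 5 with $\eta=\delta=\alpha/4$, noting that $r_G(\eta,\delta)\le r_G(0,\delta)=R$. By Lemma 1, the model is an $(\varepsilon,\alpha)$-mollifier. For fixed $\varepsilon$ and $\alpha$, both $q$ and $(R+1)e^{\varepsilon R}/\sigma$ are at most $(R+2)^{O(R+1)}$.

#### A.6.2 Lower Bound

Let $N=N_G(\varepsilon,\alpha)$, and now put $R=N^2$. The claim is trivial unless $G$ has an edge and $\alpha\le1/(4\Lambda)$, so assume both. Fix a distribution $\nu$ on the undirected edges. Let $\chi:\mathcal A\to\{0,1\}$ maximise the $\nu$-mass of the *cut* edges, those with $\chi(a)\ne\chi(b)$.

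**A fair family.** The domain consists of the pairs $(I,S)$, where $I\in\{0,1\}$ and $S\subseteq\mathcal A$ lies in a ball of radius $R$. Fix a centre $o(S)$ of such a ball for each $S$. The weak classifiers are $I$, the indicators $\mathbf 1[b\in S]$, and their complements.

Under $P_a$, let $I=\chi(a)$ with probability $p=\Lambda/(1+\Lambda)$. Independently, put each $b$ in $S$ with probability $(1-\mathrm{dist}(a,b)/R)^+$. In particular, $a\in S$ surely.

For adjacent groups, the inclusion probabilities differ by at most $1/R$. Couple the two sets coordinate by coordinate. A decision tree of depth $N$ then sees a difference between them with probability at most $N/R=1/N$. Changing the law of $I$ costs a factor of at most $\Lambda$. So $P$ is $(\varepsilon,1/N)$-fair against all such trees, and hence against $\mathcal C_N$. Let $Q$ be an $\alpha$-model of $P$ that is an $(\varepsilon,\alpha)$-mollifier.

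**Cut edges.** Let $m_a(o)=Q_a(I=0,\ o(S)=o)$, with total mass $|m_a|$. Every group has $|m_a|\ge1-p-\alpha\ge1/(4\Lambda)$. On a cut edge with $\chi(a)=0$ and $\chi(b)=1$,

$$|m_a|\ge p-\alpha\ge\tfrac14,\qquad\Lambda|m_b|\le p+\Lambda\alpha,\qquad\sum_o(m_a(o)-\Lambda m_b(o))^+\le\alpha.$$

Using $|t|=2t^+-t$, we get $\|m_a-\Lambda m_b\|_1\le(3+\Lambda)\alpha$. Hence

$$\mathrm{TV}\Big(\frac{m_a}{|m_a|},\frac{m_b}{|m_b|}\Big)\le\frac{\|m_a-\Lambda m_b\|_1}{|m_a|}\le16\Lambda\alpha.$$

For every $a$, we have $Q_a(a\notin S)\le\alpha$. So $m_a/|m_a|$ has mass at most $4\Lambda\alpha$ beyond distance $R$ from $a$. Move this mass to $a$, and call the result $\xi_a$. Then $\mathrm{TV}(\xi_a,\xi_b)\le24\Lambda\alpha$ on every cut edge.

**The other edges.** Flipping $\chi$ on a set of groups cannot increase the cut. So, among the edges leaving any set, the uncut ones have no more $\nu$-mass than the cut ones. Apply this to $\{a:\xi_a(o)>t\}$, integrate over $t$, and sum over $o$:

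$$\sum_{ab\text{ uncut}}\nu_{ab}\,\mathrm{TV}(\xi_a,\xi_b)\le\sum_{ab\text{ cut}}\nu_{ab}\,\mathrm{TV}(\xi_a,\xi_b).$$

Thus $\mathbb E_\nu\mathrm{TV}(\xi_a,\xi_b)\le48\Lambda\alpha$.

This expectation is linear in $\nu$, and continuous and convex in $\xi$. The families $\xi$ of radius at most $R$ form a compact convex set. By the minimax theorem, one such family has $\mathrm{TV}(\xi_a,\xi_b)\le48\Lambda\alpha$ on every edge. Therefore $r_G(0,48\Lambda\alpha)\le N^2$.

#### A.6.3 Together

*Proof.* The two bounds give (5). Taking suprema over $G\in\mathcal G$ and letting $\alpha$ vary gives the equivalence. ∎

### A.7 Proof of Lemma 7

*Proof.* Let $p=1/(1+\Lambda)$, $t=1-2p$ and $\zeta=e^{-t^2n/32}$. The domain consists of the sets $S$ contained in a ball of radius $n/4$, with a chosen centre $o(S)$. The weak classifiers test membership.

Given $a$, flip each bit independently with probability $p$ to get $\tilde a$. Let $S'$ be the ball of radius $pn+tn/8$ around $\tilde a$. Let $P_a$ be the law of $S=\{b\in S':\mathrm{dist}(a,b)\le n/4\}$.

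We have $\mathbb E\,\mathrm{dist}(b,\tilde a)=pn+t\cdot\mathrm{dist}(a,b)$. By Hoeffding's inequality, $\Pr[a\notin S]\le\zeta$, and $\Pr[b\in S'\setminus S]\le\zeta$ for each $b$. The laws of $S'$ form an $(\varepsilon,0)$-mollifier, and a member of $\mathcal C_N$ reads at most $N$ fixed coordinates. So $P$ is $(\varepsilon,3N\zeta)$-fair against $\mathcal C_N$.

Take $n$ large enough that $\zeta\le1/20$. Suppose that a $(1/20)$-model $Q$ is an $(\varepsilon,1/20)$-mollifier. Then $Q_a(a\in S)\ge0.9$, so $Q_a[\mathrm{dist}(a,o(S))]\le0.325\,n$ for every $a$.

On the other hand, let $e_i$ be the probability that $o(S)_i\ne a_i$, for uniform $a$ and $S\sim Q_a$. Averaging (1) over the edges in direction $i$ gives $1-e_i\le\Lambda e_i+1/20$. Hence $e_i>0.35$ for every $i$, which is a contradiction. So $N=N_G(\varepsilon,1/20)$ satisfies $3N\zeta>1/N$. Since $t=\tanh(\varepsilon/2)$, the claim follows. ∎

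### A.8 Proof of Corollary 8

*Proof.* SIM-CDP implies IND-CDP by Lemma 1, as $e^\varepsilon$ is polynomial in $\lambda$.

Conversely, fix an integer $j\ge1$. Let $\mathcal C$ consist of the circuits of size $\lambda^j$ and their complements, and let $\alpha=\lambda^{-j}$. The class $\mathcal C_q$ of Theorem 3 has circuits of polynomial size, and $\alpha^2/8$ is inverse polynomial. So the theorem applies for all $\lambda$ beyond some $\lambda_j$, and we may take the $\lambda_j$ increasing. For $\lambda_j\le\lambda<\lambda_{j+1}$, use the model obtained for $j$, and for $\lambda<\lambda_1$ use a constant mechanism. The resulting mechanism is $(\varepsilon,0)$-private, and every polynomial-size circuit has negligible advantage in distinguishing it from the original. ∎

### A.9 Proof of Corollary 9

*Proof.* Let $\mathcal C$ consist of the circuits that check success, and their complements. The graph of databases has diameter at most $n$. Take $q$ from Theorem 4 with $B=e^{\varepsilon n}$, and let $N=\lceil\max(2q,\,ne^{\varepsilon n}/\sigma)\rceil$. Members of $\mathcal C_q$ then have circuits of size at most $Ns$. By Lemma 1, (4) holds with $P_*$ the output law on any fixed database. Theorem 4 gives the required mechanism. Finally, $L=O(n)$ and $\log(1/\sigma)=O(\log n)$, so (3) gives $\log N=O(n\log^2n)$. ∎
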